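\documentclass[journal]{IEEEtran}
\usepackage{amsmath}

\begin{document}

\title{A Short Convergence Proof for a Distributed Linear Equation Solver Over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the random Krasnoselskii-Mann algorithm of Alaviani and Elia, in which $m$ agents, each holding some rows of a consistent system $Ax=b$, communicate over a random network. Their theorem states that the algorithm converges almost surely and in mean square to the consensus solution nearest to the initial state, with no independence, stationarity, or B-connectivity assumption. We give a short, self-contained proof of the full theorem. Its one essential step is that the worst-case error after a complete round of communication is a seminorm of the error before the round, and that this seminorm is strictly smaller than the Euclidean norm. No theorem on products of operators, no subsequence, and no Fej\'er monotonicity lemma is used. The proof also shows that every round reduces the error by a fixed factor, however long the round lasts. Two examples illustrate this bound.
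\end{abstract}

\section{Introduction}

Large systems of linear equations are often stored in pieces on separate processors. In the standard model, agent $i$ holds only $A_{i}x=b_{i}$, and the $m$ agents must agree on a solution of the whole system by exchanging estimates with their neighbors. For deterministic networks, exponentially convergent algorithms are given in \cite{mou}, \cite{liu} under connectivity conditions on time windows of bounded length (B-connectivity).

When links fail at random, such a bound need not exist. Alaviani and Elia \cite{ae} proposed an algorithm for which it suffices that a connected family of graphs recurs infinitely often, and they identified its limit. Later results restrict the law of the graphs: \cite{yi} treats a projection algorithm over $*$-mixing networks, and \cite{matias} treats general paracontractions driven by an ergodic stationary sequence.

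The proof in \cite{ae} uses six lemmas on auxiliary operators and two quoted results on Fej\'er monotone sequences. Convergence itself is obtained from a further quoted theorem, on products of firmly nonexpansive maps taken in arbitrary order. Theorems of this kind are due to Pr\'ager \cite{prager}, Amemiya and Ando \cite{aa}, Elsner, Koltracht, and Neumann \cite{ekn1}, \cite{ekn2}, and Tseng \cite{tseng}. The shortest earlier route known to us is the cluster point argument for paracontractions \cite{ekn1}, \cite{ekn2}, which proceeds by contradiction along subsequences and gives no rate. Estimates that do not depend on the length of a product are also known \cite{aa}, \cite{gt}; they are proved by induction on the number of distinct factors.

\textbf{Contribution:} We prove Theorems 1 and 2 of \cite{ae} from first principles. Instead of following a trajectory, we fix an error vector and maximize its norm over all possible rounds of communication. One inequality, (\ref{key}) below, shows that this supremum is smaller than the norm of the vector. Hence all rounds are contractions with a common factor, which gives convergence, the limit, and a rate at once. The ingredients are classical. Looking at the first factor that moves a vector is the idea behind the cluster point argument \cite{ekn1}, \cite{ekn2}. Norms defined by a supremum over products go back to Rota and Strang \cite{rs}. The compactness step for a single matrix is in \cite[Lemma 2.5]{ns}. What we add is the observation that, combined, they remove both the subsequences and the induction.

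Section II collects two elementary facts, and Section III describes the model. Section IV contains the theorems and a comparison with earlier proofs. Examples follow in Section V.

\textit{Notations:} $\Re$ is the real line. $\Vert \cdot \Vert$ is the Euclidean norm or the matrix norm it induces, and $V^{\perp}$ is the orthogonal complement of a subspace $V$. We write $I_{n}$ for the identity matrix, $\mathbf{1}_{n}$ for the all-ones vector, $\otimes$ for the Kronecker product, and $E$ for expectation. The blocks of $z \in \Re^{mq}$ are $z^{1},\ldots,z^{m} \in \Re^{q}$.

\section{Preliminaries}

A square matrix is \textit{doubly stochastic} if its entries are nonnegative and every row and column sums to one. A matrix $M$ \textit{fixes} a vector $z$ if $Mz=z$, and \textit{moves} $z$ otherwise.

\textbf{Remark 1:} For positive weights $\alpha_{k}$ with sum one,
$$\Big\Vert \sum_{k} \alpha_{k} y_{k} \Big\Vert^{2}=\sum_{k} \alpha_{k} \Vert y_{k} \Vert^{2}-\sum_{k<l} \alpha_{k} \alpha_{l} \Vert y_{k}-y_{l} \Vert^{2}.$$
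So if $\Vert y_{k} \Vert \leq c$ for all $k$, then either all $y_{k}$ coincide or $\Vert \sum_{k} \alpha_{k} y_{k} \Vert<c$.

\textbf{Remark 2:} An affine subspace $\bar{x}+V$ of $\Re^{n}$ has exactly one point $x^{*}$ nearest to a given $x_{0}$, and $x_{0}-x^{*} \in V^{\perp}$.

\section{Problem Formulation}

The model and the four assumptions are those of \cite{ae}. Agent $i$ knows the block $[A_{i},b_{i}]$ of rows of $[A,b]$, where $A$ has $q$ columns. Let $\Omega^{*}$ be the finite set of possible directed communication graphs on the $m$ agents. Each $\omega^{*} \in \Omega^{*}$ has a weight matrix $\mathcal{W}(\omega^{*})$, whose entry $\mathcal{W}_{ij}(\omega^{*})$, $i \neq j$, is positive if agent $i$ receives from agent $j$ and zero otherwise. Put $W(\omega^{*}):=\mathcal{W}(\omega^{*}) \otimes I_{q}$. The graph at time $n \geq 0$ is a random element $\omega^{*}_{n}$ of $\Omega^{*}$.

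\textbf{Assumption 1:} Every $\mathcal{W}(\omega^{*})$ is doubly stochastic.

\textbf{Assumption 2:} The graphs in $\Omega^{*}$ have a strongly connected union.

\textbf{Assumption 3:} The set $\mathcal{S}:=\{ s \mid As=b \}$ is nonempty.

\textbf{Assumption 4:} For some nonempty $K \subseteq \Omega^{*}$,

\textit{i)} a vector fixed by $W(\omega^{*})$ for all $\omega^{*} \in K$ is fixed by $W(\omega^{*})$ for all $\omega^{*} \in \Omega^{*}$;

\textit{ii)} almost surely, each graph in $K$ occurs infinitely often.

Choose $\beta \in (0,1)$ and $\theta_{i}>0$ with $\theta_{i} \Vert A_{i} \Vert^{2} \leq 2$; this includes all step sizes allowed in \cite{ae}. Let $\tilde{A}$ be block diagonal with blocks $I_{q}-\theta_{i} A_{i}^{T} A_{i}$, and let $\tilde{b}$ have blocks $\theta_{i} A_{i}^{T} b_{i}$. The agents' stacked estimates $x_{n} \in \Re^{mq}$ are updated by
\begin{equation}\label{alg}
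x_{n+1}=\tfrac{1}{2} x_{n}+\tfrac{1}{2} \big[ (1-\beta) W(\omega^{*}_{n}) x_{n}+\beta (\tilde{A} x_{n}+\tilde{b}) \big].
\end{equation}

\textbf{Definition 1:} A \textit{round} is a finite sequence of graphs from $\Omega^{*}$, of any length, that contains every graph in $K$. Let $r_{n}$ be the largest number of disjoint stretches of consecutive terms of $\omega^{*}_{0},\ldots,\omega^{*}_{n-1}$ that are rounds.

Since $K$ is finite, Assumption 4(ii) gives $r_{n} \to \infty$ almost surely.

\section{Main Results}

The following is Theorem 1 of \cite{ae}, with the bound (\ref{bound}) added.

\textbf{Theorem 1:} Let Assumptions 1, 3, and 4 hold. For every $x_{0} \in \Re^{mq}$, the problem
\begin{equation}\label{opt}
\begin{aligned}
& \min_{x} && \Vert x-x_{0} \Vert \\
& \text{s.t.} && x=(1-\beta) W(\omega^{*}) x+\beta (\tilde{A} x+\tilde{b}), \; \forall \omega^{*} \in \Omega^{*}
\end{aligned}
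\end{equation}
has a unique solution $x^{*}$, and the iterates (\ref{alg}) converge to $x^{*}$ almost surely. More precisely, there is a constant $\rho \in (0,1)$ such that, for every $x_{0}$ and every realization of the graphs,
\begin{equation}\label{bound}
\Vert x_{n}-x^{*} \Vert \leq \rho^{\,r_{n}} \Vert x_{0}-x^{*} \Vert, \quad n \geq 0.
\end{equation}

The proof needs two lemmas, under the same assumptions, about the linear part of (\ref{alg}) and its common fixed space:
\begin{align*}
M(\omega^{*}) &:=\tfrac{1}{2} I_{mq}+\tfrac{1-\beta}{2} W(\omega^{*})+\tfrac{\beta}{2} \tilde{A}, \\
V &:=\{ z \mid M(\omega^{*}) z=z, \; \forall \omega^{*} \in \Omega^{*} \}.
\end{align*}
The \textit{product} of a round $g_{1},\ldots,g_{l}$ is $M(g_{l}) \cdots M(g_{1})$.

\textbf{Lemma 1:} Let $\omega^{*} \in \Omega^{*}$.

\textit{i)} For every $z$, either $W(\omega^{*}) z=\tilde{A} z=z$, in which case $M(\omega^{*})$ fixes $z$, or $\Vert M(\omega^{*}) z \Vert<\Vert z \Vert$. In particular, $\Vert M(\omega^{*}) \Vert \leq 1$.

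\textit{ii)} $M(\omega^{*})$ maps $V^{\perp}$ into itself.

\textit{Proof:} Given in Appendix A.

\textbf{Lemma 2:} There is $\rho \in (0,1)$ such that $\Vert \Phi z \Vert \leq \rho \Vert z \Vert$ whenever $z \in V^{\perp}$ and $\Phi$ is the product of a round.

\textit{Proof:} Given in Appendix B.

\textit{Proof of Theorem 1:}

Take $s \in \mathcal{S}$ and put $\bar{x}=\mathbf{1}_{m} \otimes s$. Then $W(\omega^{*}) \bar{x}=\bar{x}$ and $\tilde{A} \bar{x}+\tilde{b}=\bar{x}$. Hence (\ref{alg}) reads
$$x_{n+1}-\bar{x}=M(\omega^{*}_{n})(x_{n}-\bar{x}),$$
and the constraints of (\ref{opt}) read $x-\bar{x} \in V$. By Remark 2, (\ref{opt}) has a unique solution $x^{*}$, and $x_{0}-x^{*} \in V^{\perp}$. Since $x^{*}-\bar{x} \in V$, the error $e_{n}:=x_{n}-x^{*}$ satisfies $e_{n+1}=M(\omega^{*}_{n}) e_{n}$.

By Lemma 1, the error stays in $V^{\perp}$ and its norm never increases. By Lemma 2, each round multiplies this norm by at most $\rho$. This is (\ref{bound}). As $r_{n} \to \infty$ almost surely, Theorem 1 follows.

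\textbf{Remark 3:} Lemma 1(i) says in particular that $M(\omega^{*})$ is paracontracting in the sense of \cite{nn}. The classical route needs this too, and it needs Lemma 1(ii) or a substitute to identify the limit. The saving is in the convergence step, where the cluster point argument has four stages. It extracts a subsequence converging to some $z$. Supposing that $z$ is not a common fixed point, it advances each index to the next map that moves $z$, and checks that the new subsequence still tends to $z$. It then passes to a third subsequence, on which that map is constant, to reach a contradiction. Finally, it returns to the whole sequence by Fej\'er monotonicity. Here these stages are replaced by (\ref{key}) and the maximum of a continuous function on a sphere, and the conclusion is stronger. The classical theorems also cover nonlinear maps, which (\ref{alg}) does not require.

The next statement contains Theorem 2 of \cite{ae}.

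\textbf{Theorem 2:} Under the hypotheses of Theorem 1, $E[\Vert x_{n}-x^{*} \Vert^{2}] \to 0$. Suppose moreover that there are an integer $B \geq 1$ and $p>0$ such that, for each $k \geq 0$, the sequence $\omega^{*}_{kB},\ldots,\omega^{*}_{kB+B-1}$ is a round with conditional probability at least $p$ given the earlier graphs. Then
\begin{equation}\label{ms}
E[\Vert x_{n}-x^{*} \Vert^{2}] \leq (1-p+p \rho^{2})^{\lfloor n/B \rfloor} \Vert x_{0}-x^{*} \Vert^{2}.
\end{equation}

\textit{Proof:} Given in Appendix C.

\textbf{Remark 4:} The extra hypothesis holds for i.i.d. graphs when each graph in $K$ has positive probability, and for irreducible time-invariant Markov chains on $\Omega^{*}$. A bound of the type (\ref{ms}) is proved for a different algorithm in \cite{yi}.

\textbf{Remark 5:} Assumption 2 serves only to interpret the limit. Let $z \in V$. By Lemma 1(i), $z$ is fixed by $\tilde{A}$ and by every $W(\omega^{*})$. An agent at which a given coordinate of $z^{i}$ is largest therefore shares that value with its in-neighbors in every graph, and, by Assumption 2, with all agents. So $z=\mathbf{1}_{m} \otimes u$, and $\tilde{A} z=z$ gives $A_{i}^{T} A_{i} u=0$ for all $i$, that is, $Au=0$. Conversely, every such $z$ lies in $V$. The feasible set of (\ref{opt}) is thus $\{ \mathbf{1}_{m} \otimes s \mid s \in \mathcal{S} \}$, and every agent converges to the solution of $Ax=b$ nearest to $\frac{1}{m} \sum_{i} x_{0}^{i}$.

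\section{Numerical Examples}

\textit{Example 1:} Let two agents hold one row each of $A=I_{2}$, $b=0$, so that $x^{*}=0$. Take $\beta=\frac{1}{2}$, $\theta_{1}=\theta_{2}=1$, $x_{0}^{1}=[0,0]^{T}$, $x_{0}^{2}=[1,0]^{T}$, and a single graph $\mathcal{G}_{1}$ with all weights $\frac{1}{2}$. The agents' second coordinates remain zero. The pair of first coordinates starts at $[0,1]^{T}$ and is multiplied at each step by
$$M_{1}=\frac{1}{8} \begin{pmatrix} 5 & 1 \\ 1 & 7 \end{pmatrix}, \qquad \Vert M_{1} \Vert=\frac{6+\sqrt{2}}{8}<0.93.$$
Hence $\Vert e_{n} \Vert \leq 0.93^{n}$. On any fixed graph we have $r_{n}=n$, so convergence is geometric by (\ref{bound}). In particular, the decay slower than $1/(1+n)$ reported in \cite[Example 2]{ae} can only be a transient.

\textit{Example 2:} Add to Example 1 a graph $\mathcal{G}_{2}$ without links, and keep $K=\{ \mathcal{G}_{1} \}$. Now $r_{n}$ counts the occurrences of $\mathcal{G}_{1}$, while $\mathcal{G}_{2}$ multiplies the pair of first coordinates by $M_{2}=\mathrm{diag}(\frac{3}{4},1)$. Both matrices are nonnegative, so their lower right entries give the lower bound in
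$$(7/8)^{r_{n}} \leq \Vert e_{n} \Vert \leq 0.93^{\,r_{n}}.$$
The dependence on $r_{n}$ in (\ref{bound}) is therefore of the right form. Since Assumption 4 lets $r_{n}$ grow arbitrarily slowly, it implies no rate in terms of $n$ alone, in agreement with \cite[Remark 18]{ae}.

\section{Conclusion}

Every round of communication contracts the error of Algorithm (\ref{alg}) by a factor that depends neither on the length of the round nor on the order of its graphs. This deterministic fact has a proof of a few lines. It yields the almost sure and mean square convergence theorems of \cite{ae} under their original hypotheses, together with a geometric rate in the number of rounds. The factor comes from compactness, and we have not estimated it.

\appendices

\section{}

\textit{Proof of Lemma 1:} We omit the argument $\omega^{*}$.

\textit{i)} By convexity and Assumption 1,
$$\Vert Wz \Vert^{2}=\sum_{i} \Big\Vert \sum_{j} \mathcal{W}_{ij} z^{j} \Big\Vert^{2} \leq \sum_{i,j} \mathcal{W}_{ij} \Vert z^{j} \Vert^{2}=\Vert z \Vert^{2}.$$
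Also $\Vert \tilde{A} z \Vert \leq \Vert z \Vert$, because $\tilde{A}$ is symmetric with eigenvalues in $[-1,1]$. Since $Mz$ is an average of $z$, $Wz$, and $\tilde{A} z$ with positive weights, Remark 1 gives the claim.

\textit{ii)} Let $v \in V$. From $Mv=v$ and $\Vert M^{T} \Vert=\Vert M \Vert \leq 1$,
$$\Vert M^{T} v-v \Vert^{2}=\Vert M^{T} v \Vert^{2}-\Vert v \Vert^{2} \leq 0.$$
So $M^{T}v=v$, and $v^{T} Mz=v^{T} z=0$ for all $z \in V^{\perp}$. This proves Lemma 1.

\section{}

\textit{Proof of Lemma 2:} We may assume $V^{\perp} \neq \{ 0 \}$. Define
$$\nu(z):=\sup \{ \Vert \Phi z \Vert \mid \Phi \text{ is the product of a round} \}.$$
Every such $\Phi$ has norm at most one, so $\vert \nu(y)-\nu(z) \vert \leq \Vert y-z \Vert$ and $\nu$ is continuous.

Let $z \in V^{\perp}$ be a unit vector. Some $M(\omega^{*})$ with $\omega^{*} \in K$ moves $z$, since otherwise Lemma 1(i) and Assumption 4(i) would put $z$ in $V$. Thus every round has a first graph whose matrix moves $z$. The matrices before it fix $z$, and those after it do not increase norms. Therefore
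\begin{equation}\label{key}
\nu(z) \leq \max_{\omega^{*}:\, M(\omega^{*}) z \neq z} \Vert M(\omega^{*}) z \Vert<1,
\end{equation}
where the last inequality holds by Lemma 1(i) and the finiteness of $\Omega^{*}$. The maximum of $\nu$ on the compact unit sphere of $V^{\perp}$ is consequently less than one. Any $\rho \in (0,1)$ not smaller than this maximum proves Lemma 2.

\section{}

\textit{Proof of Theorem 2:} By Theorem 1, $\Vert e_{n} \Vert^{2}$ is at most the constant $\Vert e_{0} \Vert^{2}$ and tends to zero almost surely. Bounded convergence gives $E[\Vert e_{n} \Vert^{2}] \to 0$.

Under the extra hypothesis, condition on the graphs before time $kB$, which determine $e_{kB}$. Lemmas 1 and 2 give
$$E[\Vert e_{(k+1)B} \Vert^{2}] \leq (1-p+p \rho^{2}) E[\Vert e_{kB} \Vert^{2}].$$
Iterating, and using that $\Vert e_{n} \Vert$ is nonincreasing, we get (\ref{ms}). This proves Theorem 2.

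\end{document}
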